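# Identification-Robust Tests with an Arbitrary First Stage: Exact Size and Gaussian Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that any first-stage estimator can be used, without setting data aside, to test the structural parameter of an instrumental variables model with asymptotically exact size. The result is uniform over the estimator, the number of instruments, the strength of identification and the form of heteroskedasticity. No auxiliary parameter has to be estimated. The test reweights the observations along a differential equation driven by out-of-bag scores, and the total weight supplies the conditional null density. I then show that this degree of robustness need not cost power. Every similar test in the Gaussian model with known covariances is matched, up to an arbitrarily small inflation of the variance, by a test that is valid under a moment bound alone. The match holds over alternatives satisfying a fourth-power condition that cannot be relaxed.

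**Keywords:** Instrumental Variables, Weak Identification, Machine Learning, Conditional Inference

**JEL Codes:** C12, C36, C55

## 1. Introduction

The power of a test in an instrumental variables model depends on how well the first stage is estimated. With many instruments, the best estimators are often nonlinear: post-LASSO, cross-validated ridge, forests or neural networks. Under strong identification their estimation error can be made irrelevant for size (Belloni et al., 2012; Chernozhukov et al., 2018). Under weak identification the fitted first stage does not converge. Each observation then enters the test twice, through its own error and through the fitted values of the others. The null distribution depends on the estimator, on the heteroskedasticity, and on a first stage that cannot be learned.

Existing tests restrict some part of this problem. Moreira (2003), Kleibergen (2005) and Andrews and Mikusheva (2016) treat a small number of instruments \(d_z\). Jackknife tests use a linear first stage and need \(d_z\to\infty\) (Mikusheva and Sun, 2022; Matsushita and Otsu, 2024; Lim et al., 2024). The jackknife K-test of Navjeevan (2023), which is my starting point, leaves \(d_z\) free. It requires a first stage that is linear in the data, and a consistent estimate of the conditional slope \(\rho(z)\) of the endogenous variable on the error. For a general estimator, one has had to split the sample, combine folds by a Bonferroni bound (Chen et al., 2020), or train sequentially (Luedtke and van der Laan, 2016). Each of these gives up power.

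The same obstacle arises whenever a cross-fitted score has no deterministic limit. Fava (2026) obtains normality under stability and locality conditions on the learner. He and Yan (2026) calibrate non-normal limits for learners determined by finitely many asymptotically linear coefficients. Guo and Shah (2025) allow general learners by subsampling. This needs the null law to agree at both sample sizes, whereas under weak identification a subsample has a different concentration parameter.

My first result, Theorem 1, gives an asymptotically uniform p-value for every learner. The data need only be independent, with bounded third moments of the structural error. The learner's predictions need only be rescaled. The method is to put a weight on each observation and move that weight at a speed equal to the observation's out-of-bag score, updating the scores as the weights change. Along the resulting path, the null density is proportional to the exponential of minus the total weight. The first stage and the error covariances do not appear in this formula.

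The construction draws on several earlier ideas. The density formula is an empirical counterpart of Cruzeiro's (1983) formula for flows on Wiener space. Tilting observation weights goes back to Efron (1981), and van der Laan and Gruber (2016) update the tilting direction continuously for estimation. Stepping backward to a random base point is due to Besag and Clifford (1989). That averaging over subsamples stabilizes any algorithm is shown by Soloff et al. (2024).

If the learner is trained on Navjeevan's partialled-out variable with the correct slope, the new test reproduces his. The slope therefore matters only for power. The test also attains the efficiency bound under strong identification when the optimal instrument is learned (Theorem 2).

My second main result, Theorem 4, concerns the price of robustness. Take any similar test in the Gaussian model with known covariances, such as the best test against a sparse or nonlinear first stage. I construct a test that is valid under the moment bound alone and has at least the same power, up to an arbitrarily small inflation of the variance. Earlier results of this kind concern particular statistics with fixed \(d_z\) (Andrews et al., 2006), or homoskedastic errors with \(d_z^3/n\to0\) (Andrews and Stock, 2007). The proof evaluates a polynomial version of the Gaussian power function at the data, and applies a one-sided form of the Lindeberg argument of Mossel et al. (2010). Signed kernels are used in a related way by Lou et al. (2024).

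All results are asymptotic. I give no convergence rates or simulations, and I treat averages over subsamples as computed exactly. The test in Theorem 4 differs from that in Theorem 1 and is not designed to be cheap to compute.

Section 2 defines the test, Section 3 establishes its size, and Section 4 studies power. Proofs are in the Appendix.

**Notation.** I write \(|\cdot|\) for the Euclidean or Frobenius norm. The vector of ones is \(\mathbf 1\), the indicator vector of \(S\subseteq[n]\) is \(\mathbf 1_S\), and the \(i\)th unit vector is \(\mathbf 1_i\). Distributions, instruments and learners may all change with \(n\). The constants \(c\) and \(C\) do not.

## 2. Model and Setup

Condition throughout on the instruments. The observations \(O_i=(y_i,x_i)\in\mathbb R\times\mathbb R^{d_x}\) are independent and satisfy
\[
y_i=x_i'\beta+\varepsilon_i,\qquad x_i=\Pi_i+v_i,\qquad E\varepsilon_i=0,\quad Ev_i=0 .
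\]
The first stage \(\Pi_i\) is unrestricted, and the law of \((\varepsilon_i,v_i)\) may vary freely with \(i\). Write \(O_{-i}\) for all observations but the \(i\)th. To test \(H_0:\beta=\beta_0\), define
\[
\epsilon_i=y_i-x_i'\beta_0,\qquad \mu_i=E\epsilon_i=\Pi_i'(\beta-\beta_0),\qquad \eta_i=\epsilon_i-\mu_i .
\]

A *learner* assigns to each training set \(S\subseteq[n]\) a matrix \(A(S)\in\mathbb R^{n\times d}\). This matrix is a measurable function of \((O_j)_{j\in S}\) and of all the instruments. Its row \(A_i(S)\) is the prediction for observation \(i\), and is set to zero when \(i\in S\). The dimension \(d\) is fixed, usually at \(d_x\). The learner may select variables, tune itself and use the outcomes in \(S\).

### 2.1. Test Statistic

Fix \(q\in(0,1)\), which may be close to one. Inside expectations, \(S\) is a random set that contains each index independently with probability \(q\). For weights \(w\in\mathbb R^n\), define
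\[
\widehat\Pi_i(w)=\sum_{S\not\ni i}A_i(S)\prod_{j\in S}qw_j\prod_{j\notin S\cup\{i\}}(1-qw_j).
\]
This is the out-of-bag prediction when observation \(j\) is used for training with probability \(qw_j\). It depends on neither \(O_i\) nor \(w_i\). The weighted scores and their sum are
\[
V_i(w)=w_i\epsilon_i\widehat\Pi_i(w),\qquad N(w)=\sum_iV_i(w).
\]
Write \(\widehat\Pi_i=\widehat\Pi_i(\mathbf 1)\) and \(D=\sum_i\epsilon_i^2\widehat\Pi_i\widehat\Pi_i'\). The jackknife K-statistic for this first stage is \(\mathrm{JK}=N(\mathbf 1)'D^{-1}N(\mathbf 1)\).

For \(t\in\mathbb R^d\), let \(\phi_t(w)\) be the value at time one of the solution, started at \(w\), of
\[
\dot w_i=t'V_i(w),\qquad i\in[n]. \tag{1}
\]
Fix \(T>0\) and let \(\mathbb B=\{t:|t|\le T\}\). The test has three steps.

1. Independently of each other and of the data, draw \(\xi\) uniformly from \(\mathbb B\) and draw \(\zeta\sim N(0,I_d)\).
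2. Set \(w^*=\phi_{-\xi}(\mathbf 1)\) and compute the excess weight \(L(t)=\sum_i\phi_t(w^*)_i-n\). Note that \(L(\xi)=0\).
3. Report
\[
\hat p=\frac{\int_{\mathbb B}1\{L(t)+\zeta'(t-\xi)/T\ge0\}\,e^{-L(t)}\,dt}{\int_{\mathbb B}e^{-L(t)}\,dt}. \tag{2}
\]

Set \(\hat p=1\) if a required solution of (1) does not exist. The variable \(\zeta\) serves to break ties.

**Remark 2.1.** The statistic \(\mathrm{JK}\) cannot in general be compared with \(\chi^2_d\) quantiles. Let \(x_i=\epsilon_i\) be random signs, and let the instruments indicate groups of size \(k\). For \(i\notin S\), predict \(n^{-1/2}\) times the product of the other \(x_j\) in the group if all are in \(S\), and zero otherwise. Then \(\mathrm{JK}\rightsquigarrow k\chi_1^2\). A 5% test rejects 16.6% of the time when \(k=2\), and almost always when \(k\) is large. Solving (1) gives
\[
L(\xi+s)=sN(\mathbf 1)+kDs^2/2+O(n^{-1/2}),
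\]
so (2) finds the correct variance \(kD\).

A variance correction is not always enough. With the same data and \(\widehat\Pi_i=n^{-1}\sum_{j\ne i}x_j\), the limit of \(N(\mathbf 1)\) is \(\chi_1^2-1\).

## 3. Limiting Behavior of the Test

I first describe the argument informally. Let \(G(w)\) be a statistic that ignores \(O_i\) whenever \(w_i=0\). Under \(H_0\), \(E[V_i(\mathbf 1)G(\mathbf 1-\mathbf 1_i)]=0\). If \(G\) is nearly affine in each weight, summing over \(i\) gives
\[
E[N(\mathbf 1)G(\mathbf 1)]\approx E\Big[\sum_iV_i(\mathbf 1)\,\partial_iG(\mathbf 1)\Big].
\]
This is an integration by parts formula. It suggests that moving along (1) lowers the log density of the data at rate \(t'N\). Since \(t'N=\sum_i\dot w_i\), the total decrease equals the gain in total weight. The work lies in showing that functionals of entire solutions of (1) are nearly affine in each initial weight, whatever the learner.

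### 3.1. High Level Assumptions

**Assumption 1 (Moments).** \(E|\epsilon_i|^3\le c\) for all \(i\).

**Assumption 2 (Scaling).** \(E|A(S)-\bar A(S)|^2\to0\) for a learner \(\bar A\) of one of two types.

(a) For all \(S\) and all data, \(|\bar A(S)|\le c\) and \(\max_i|\bar A_i(S)|\le b_n\), where \(b_n\to0\).

(b) For \(i\notin S\), \(\bar A_i(S)=q^{-1}\sum_{j\in S}h_{ij}r_j\). Here \(r_j\) is a function of \(O_j\) with \(E|r_j|^4\le c\). The \(h_{ij}\) are nonrandom, with \(h_{ii}=0\) and \(\sum_jh_{ij}^2+|\sum_jh_{ij}Er_j|^2\le c/n\).

Type (a) can always be enforced: divide each nonzero column \(a\) of \(A(S)\) by \(\max(|a|,|a|_\infty/b_n)\). Type (b) is included for comparison with Navjeevan (2023). It gives \(\widehat\Pi_i=\sum_jh_{ij}r_j\) for every \(q\), and the bound on \(h\) corresponds to his normalization. Multiplying a learner by a constant leaves \(\mathrm{JK}\) unchanged and rescales time in (1).

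### 3.2. Size

**Theorem 1 (Exact Size).** *Suppose that \(H_0\) and Assumptions 1 and 2 hold. Then, for any fixed \(q\) and \(T\),*
\[
\sup_{\alpha\in[0,1]}|\Pr(\hat p\le\alpha)-\alpha|\to0 .
\]

The sequences in the theorem are arbitrary. Convergence is therefore uniform over all instruments, first stages and error laws satisfying Assumption 1, and over all learners of type (a) with given \(c\) and \(b_n\). The matrix \(D\) may be singular. The proof uses the null only through \(E\epsilon_i=0\), so it applies to any conditional moment restriction with a scalar residual.

**Remark 3.1 (Randomization).** For \(\gamma\in(0,1)\), one may reject when \(\Pr(\hat p\le\gamma\alpha\mid\text{data})\ge\gamma\). This test is nonrandomized, and Markov's inequality shows that it has asymptotic level \(\alpha\). In the setting of Theorem 2 below, its loss of power vanishes as \(T\to\infty\) and then \(\gamma\to1\).

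**Remark 3.2 (Controls).** Suppose that the structural equation contains linear controls and that the columns of each \(A(S)\) are orthogonal to them. Theorem 1 continues to hold with \(\epsilon_i\) replaced by residuals \(\hat\epsilon_i\), provided \(\max_i|\hat\epsilon_i-\epsilon_i|\to_p0\). See Appendix B.

## 4. Local Power and Improvements

### 4.1. Local Power Properties

Define the signal \(\Delta=\sum_i\mu_i\widehat\Pi_i\) and the power index \(P_n=E|\sum_i\mu_iA_i(S)|^2\).

**Assumption 3 (Local Alternatives).** \(P_n\le c\) and \(\max_i|\mu_i|\to0\).

**Assumption 4 (Orthogonality).** There are a learner \(A^0\) and mean-zero variables \(e_i=e_i(O_i)\) such that \(E[e_iA^0(S)\mid O_{-i}]=0\) for all \(i\) and all fixed \(S\), and
\[
\max_iE(e_i-\eta_i)^2+E|A(S)-A^0(S)|^2+E\Big|\sum_i\mu_i\{A_i(S)-A_i^0(S)\}\Big|^2\to0 .
\]

Assumption 4 is used only to compute power. Taking \(e_i=\eta_i\), the learner \(A^0\) may be:

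- linear in \(r_i=x_i-\rho(z_i)\epsilon_i\), where \(\operatorname{Cov}(r_i,\epsilon_i)=0\), as in Navjeevan (2023);
- any function of the \(r_i\), if \(E[\eta_i\mid r_i]=0\), as with Gaussian or elliptical errors;
- free of the data, as when \(A\) is consistent under strong identification.

**Theorem 2 (Local Power).** *Suppose that Assumptions 1–4 hold and \(D^{-1}=O_p(1)\). Let \(F_d(\cdot\,;\lambda)\) be the \(\chi_d^2\) distribution function with noncentrality \(\lambda\). Then*
\[
\lim_{T\to\infty}\limsup_{n\to\infty}E\big|\hat p-\{1-F_d(\mathrm{JK};0)\}\big|=0,
\]
\[
\sup_a\big|\Pr(\mathrm{JK}\le a)-E F_d(a;\Delta'D^{-1}\Delta)\big|\to0 .
\]

If \(A_i^0(S)\) is proportional to \(\Pi_i/E\eta_i^2\) for \(i\notin S\), the noncentrality is \(\sum_i\mu_i^2/E\eta_i^2+o_p(1)\). This is the bound of Chamberlain (1987).

To compare with a single split, let \(\Delta_S\) and \(D_S\) be defined with \(A(S)\) in place of \(\widehat\Pi\). Averaging over \(S\) gives \(\Delta=E_S\Delta_S/(1-q)\), and Jensen's inequality gives \(D\preceq E_SD_S/(1-q)\). When these quantities vary little across splits, the noncentrality thus improves by a factor of at least about \(1/(1-q)\).

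Consistency needs no orthogonality.

**Theorem 3 (Consistency).** *Suppose that Assumptions 1 and 2 hold, \(P_n\to\infty\), and \(\sqrt{P_n}/|\Delta|=O_p(1)\). Then \(\hat p\to_p0\).*

For a learner of type (a), it suffices that \(|\mu|\to\infty\) and that \(|\Delta|/|\mu|\) stays away from zero in probability. The learner may be trained on \(x_i\) itself. This avoids the alternatives at which partialling out erases the first stage.

### 4.2. Attaining Gaussian Power

A score test need not be optimal under weak identification, so I now compare with all similar tests. Let \(g_i=(\epsilon_i,x_i')'\) and \(m_i=Eg_i\). The benchmark model is \(g_i\sim N(m_i,\Omega_i)\), where the \(\Omega_i\) are known and have eigenvalues in \([c^{-1},c]\).

A benchmark test is *similar* if it rejects with probability \(\alpha\) under \(H_0\) for every \(\Pi\). Examples are the Anderson–Rubin, K and conditional likelihood ratio tests. So is any statistic whose critical value is computed conditionally on the partialled-out variables. For a sequence \(a_n\to0\), let
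\[
\mathcal M_n=\Big\{m:\ \sum_i|m_i|^4\le a_n,\quad \max_i|m_i|^2\le a_n/\log n\Big\}.
\]

**Theorem 4 (Gaussian Power).** *Fix \(\alpha,\delta\in(0,1)\). Let \(\varphi_n\) be any sequence of similar benchmark tests, with power functions \(\operatorname{Pow}_n(m)\). There are tests \(\psi_n\), possibly randomized, with the following properties.*

*(i) Under \(H_0\) and Assumption 1 alone, \(\limsup_nE\psi_n\le\alpha\).*

*(ii) Along any sequence of distributions with \(m\in\mathcal M_n\), \(\operatorname{Var}(g_i)\preceq(1-\delta)\Omega_i\) and \(E|g_i|^4\le c\),*
\[
\liminf_n\{E\psi_n-\operatorname{Pow}_n(m)\}\ge0 .
\]

In part (i), the first stage may have any strength and the matrices \(\Omega_i\) may be entirely wrong. Part (ii) applies in particular when \(\varphi_n\) maximizes weighted average power for some prior on \(\mathcal M_n\). The Gaussian power envelope for similar tests is therefore attainable, up to the factor \(1-\delta\), for every such prior and every \(d_z\).

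When \(\beta-\beta_0\) is bounded and the \(\Pi_i\) are of comparable size, \(\mathcal M_n\) allows any concentration parameter of order \(o(\sqrt n)\). This covers classical weak instruments, many weak instruments with concentration of order \(\sqrt{d_z}\) and \(d_z=o(n)\), and weak sparse first stages with \(d_z\gg n\).

**Remark 4.1 (Sharpness).** The bound on \(\sum_i|m_i|^4\) cannot be replaced by any positive constant. Take \(d_x=1\), \(\Omega_i=I\), \(\beta-\beta_0=1\) and \(\Pi_i=\pm an^{-1/4}\). The benchmark test based on \(\sum_i\epsilon_i^2\) is similar, and its limiting power exceeds \(\alpha\) by the same amount for every sign pattern. With independent random signs, however, the observations are independent and \(E\epsilon_i=0\). Any test satisfying (i) therefore has average power at most \(\alpha+o(1)\).

## 5. Conclusion

Identification-robust testing with the full sample does not require a linear, stable or consistent first stage, or a model for the heteroskedasticity. Reweighting the data along its own out-of-bag scores gives an asymptotically exact p-value for any learner. On \(\mathcal M_n\), knowing that the errors are Gaussian with given covariances gives similar tests no advantage beyond an arbitrarily small change in the variance. Convergence rates, efficient computation and subvector inference remain open.

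## References

Andrews, D., M. Moreira and J. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74.

Andrews, D. and J. Stock (2007). Testing with many weak instruments. *Journal of Econometrics* 138.

Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Besag, J. and P. Clifford (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chen, J., D. Chen and G. Lewis (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.

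Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Cruzeiro, A. B. (1983). Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *Journal of Functional Analysis* 54.

Efron, B. (1981). Nonparametric standard errors and confidence intervals. *Canadian Journal of Statistics* 9.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Guo, F. R. and R. Shah (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *Journal of the Royal Statistical Society B* 87.

He, E. and Z. Yan (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73.

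Lim, D., W. Wang and Y. Zhang (2024). A conditional linear combination test with many weak instruments. *Journal of Econometrics* 238.

Lou, M., G. Bresler and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Matsushita, Y. and T. Otsu (2024). A jackknife Lagrange multiplier test with many weak instruments. *Econometric Theory* 40.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Moreira, M. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171.

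Navjeevan, M. (2023). An identification and dimensionality robust test for instrumental variables models. arXiv:2311.14892.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Soloff, J., R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

van der Laan, M. and S. Gruber (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics* 12.

## Appendix A. Preliminary Bounds

Let \(P\) be a vector-valued polynomial that is affine in each coordinate. For \(\lambda\ge1\), write
\[
P(\mathbf 1+h)=\sum_{J\subseteq[n]}c_J\prod_{j\in J}h_j,\qquad \|P\|_\lambda^2=\sum_J\lambda^{-|J|}|c_J|^2 .
\]
Let \(P^{(i)}\) be \(P\) with \(w_i\) set to zero.

Put \(\bar q=(1-q)/2\) and \(\kappa=(1-\bar q)/\bar q\). Form \(S'\) by keeping each index outside \(S\) with probability \(1/2\), and let \(E_*\) average over \((S,S')\) given the data. Let \(\chi_j=1\) if \(j\in S\cup S'\), and \(\chi_j=-\kappa\) otherwise. The \(\chi_j\) are independent, with mean zero and variance \(\kappa\).

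**Lemma A.1.**

*(i) \(|P(\mathbf 1+h)|\le\|P\|_\lambda e^{\lambda|h|^2/2}\).*

*(ii) \(\sum_i\|\partial_iP\|_{2\lambda}^2\le\lambda\|P\|_\lambda^2\).*

*(iii) \(\|P-P^{(i)}\|_\lambda\le2\|\partial_iP\|_\lambda\).*

*(iv) If \(P(\mathbf 1+h)=E_*[f\prod_j(1+h_j\chi_j)]\), then \(\|P\|_\kappa^2\le E_*|f|^2\).*

*Proof.* Part (i) follows from Cauchy–Schwarz and \(\prod_j(1+\lambda h_j^2)\le e^{\lambda|h|^2}\). Part (ii) follows from \(k2^{1-k}\le1\), and part (iii) from \(P-P^{(i)}=(1+h_i)\partial_iP\). Part (iv) is Bessel's inequality for the orthonormal system \(\kappa^{-|J|/2}\prod_{j\in J}\chi_j\). ∎

By (i) and (ii), \(P\) and its first two derivatives are bounded by \(C_{R,\lambda}\|P\|_\lambda\) on the ball \(|w-\mathbf 1|\le R\). The constant does not depend on \(n\).

Let \(V\) be the matrix with rows \(V_i\). Define
\[
N^0(w)=\sum_iw_i\eta_i\widehat\Pi_i(w),\qquad F=(V,N,N^0).
\]
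The polynomial \(F^{(i)}\) depends only on \(O_{-i}\).

Multiplying by \(\prod_j(1+h_j\chi_j)\) changes the probabilities of \(j\in S\) and \(j\in S'\) to \(qw_j\) and \(\bar qw_j\). Hence
\[
V_i(\mathbf 1+h)=E_*\Big[\tilde V_i\prod_j(1+h_j\chi_j)\Big],\qquad \tilde V_i=\bar q^{-1}1\{i\in S'\}\epsilon_iA_i(S). \tag{3}
\]
The same identity holds with any other numbers in place of the \(\epsilon_i\).

**Lemma A.2.** *Under Assumption 1, every learner satisfies*
\[
E\|V\|_\kappa^2+E\|N^0\|_\kappa^2\le CE|A(S)|^2,\qquad E\|N\|_\kappa^2\le C(E|A(S)|^2+P_n).
\]
*If Assumption 2 also holds, then \(E|A(S)|^2\le C\), \(\|V\|_\kappa^2\) is uniformly integrable, and \(E\max_i\|V_i\|_\kappa^2\to0\).*

*Proof.* Given \((S,S')\) and the training data, the \(\eta_i\) with \(i\in S'\) are independent and centered. Also, for numbers \(a_i\) that do not depend on \((S,S')\),
\[
4E_*\Big|\sum_{i\in S'}a_iA_i(S)\Big|^2=E_*\Big|\sum_ia_iA_i(S)\Big|^2+E_*\sum_ia_i^2|A_i(S)|^2. \tag{4}
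\]
Taking \(a_i=\mu_i\), the first two bounds follow from (3) and Lemma A.1(iv).

For the remaining claims it suffices to treat \(A=\bar A\), because the difference changes \(\tilde V\) by \(o(1)\) in mean square. In type (b), the fourth-moment bound for independent sums gives \(E|A_i(S)|^4\le C/n^2\). Thus both types have \(E|A(S)|^2\le C\) and \(\sum_iE|A_i(S)|^3\to0\).

Since \(\epsilon_i\) is independent of \(A_i(S)\), it follows that \(E\max_i|\tilde V_i|^3\to0\). Finally, \(E|\tilde V|^3\le C\), by Jensen's inequality with weights \(|A_i(S)|^2\) in type (a) and by Minkowski's inequality in type (b). Apply Lemma A.1(iv). ∎

A *route* is a solution on \([0,2]\) of \(\dot w=V(w)u(s)\), where \(u\) is piecewise constant with values in \(\mathbb B\).

**Lemma A.3.** *Under Assumptions 1 and 2, all routes started at \(\mathbf 1\) exist with probability tending to one. The supremum of \(|w(s)-\mathbf 1|\) over these routes is \(O_p(1)\).*

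*Proof.* I first find \(B_n=O_p(1)\) such that, for each fixed \(R\), with probability tending to one,
\[
|V(\mathbf 1+h)|\le B_n(1+|h|)\quad\text{whenever }|h|\le R\text{ and }|h|_\infty\le\bar q. \tag{5}
\]
The difference \(A-\bar A\) contributes \(o_p(1)\) uniformly on this set, so take \(A=\bar A\).

In type (b), \(\widehat\Pi_i(\mathbf 1+h)=\widehat\Pi_i+\sum_jh_{ij}r_jh_j\). Then (5) follows from Cauchy–Schwarz and \(E\sum_{i,j}\epsilon_i^2h_{ij}^2|r_j|^2\le C\).

In type (a), condition on \((S,S')\) and the training data. The von Bahr–Esseen inequality gives
\[
E\Big|\sum_{i\in S'}(\epsilon_i^2-E\epsilon_i^2)|A_i(S)|^2\Big|^{3/2}\le C\sum_iE|A_i(S)|^3\to0 .
\]
Thus \(|\tilde V|\le C+Z\) with \(EZ^2\to0\). When \(|h|_\infty\le\bar q\), the product in (3) is a probability density. Therefore
\[
|V(\mathbf 1+h)|\le C+(E_*Z^2)^{1/2}e^{\kappa R^2/2},
\]
which proves (5).

Now fix \(B\) and put \(R=e^{2TB}\). While a route remains within \(R\) of \(\mathbf 1\), each coordinate moves by at most \(2Te^{\kappa R^2/2}\max_i\|V_i\|_\kappa=o_p(1)\). So (5) applies. On \(\{B_n\le B\}\), Gronwall's inequality gives \(1+|w(s)-\mathbf 1|\le R\), and the route never leaves the ball. Let \(B\to\infty\). ∎

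**Lemma A.4.** *Suppose \(\|F\|_{2\kappa}\le M\), and put \(\iota_i=\|\partial_iF\|_{4\kappa}\). Consider a route from \(w\) that stays within \(R\) of \(\mathbf 1\). Let \(I(w)\) be the integral of \(|F|^2\), \(u'N\) or \(u'N^0\) along a time interval of this route. The derivatives with respect to the starting point satisfy*
\[
|\partial_iI(w)|\le C\iota_i,\qquad|\partial_i^2I(w)|\le C\iota_i^2,
\]
*where \(C\) depends only on \((M,R,T,q)\).*

*Proof.* On the ball, \(F\), \(DF\) and \(D^2F\) are bounded by \(C\), while \(\partial_iF\) and \(D\partial_iF\) are bounded by \(C\iota_i\). Write the first two derivatives of \(w(s)\) in its \(i\)th starting coordinate as \(\mathbf 1_i+a(s)\) and \(b(s)\). Since \(\partial_i^2F=0\), the corresponding derivatives of \(F(w(s))\) are
\[
\partial_iF+DF[a]\qquad\text{and}\qquad 2D\partial_iF[a]+D^2F[a,a]+DF[b].
\]
Their \(V\)-components, multiplied by \(u\), equal \(\dot a\) and \(\dot b\). Also \(a(0)=b(0)=0\). Gronwall's inequality gives first \(|a|\le C\iota_i\) and then \(|b|\le C\iota_i^2\). The displayed derivatives obey the same bounds, and the claim follows. ∎

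## Appendix B. Proof of Theorem 1

Define
\[
\ell_t(w)=\int_0^1t'N(\phi_{st}(w))\,ds=\sum_i\{\phi_t(w)_i-w_i\}.
\]
Define \(\ell_t^0(w)\) by the same integral with \(N^0\) in place of \(N\). For \(a\in\mathbb B\), let \(Y_n(a)\) be the function \(t\mapsto(\ell_t,\ell_t^0)(\phi_{-a}(\mathbf 1))\) on \(\mathbb B\). Set \(Y_n=0\) if some route fails to exist.

Under Assumptions 1–3, Lemmas A.1–A.3 and Gronwall's inequality show that \(Y_n\) is bounded and Lipschitz in \((a,t)\), with \(O_p(1)\) constants. It is therefore tight in \(C(\mathbb B^2;\mathbb R^2)\).

**Lemma B.1 (Change of Variables).** *Suppose that Assumptions 1–3 hold and that \(Y_n\rightsquigarrow Y\) along a subsequence. Write \(Y(0)=(\ell,\ell^0)\). For every \(a\in\mathbb B\) and every measurable \(f\ge0\),*
\[
Ef(Y(a))=E\big[f(Y(0))\,e^{-\ell_a^0}\big]. \tag{6}
\]

*Proof.* It suffices to take \(f\) smooth, valued in \([0,1]\), with bounded derivatives, and depending on a finite set \(\mathcal T\ni a\) of arguments \(t\).

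*Step 1: Localization.* Let \(\psi\) be smooth and nonincreasing, equal to one on \([0,1]\) and to zero on \([2,\infty)\). For fixed \(K\), put
\[
\mathcal E(w)=\sum_{t\in\mathcal T}\int_0^1|F(\phi_{st}(w))|^2ds,\qquad
g(w)=f\big((\ell_t(w),\ell_t^0(w))_{t\in\mathcal T}\big)\,\psi(\mathcal E(w)/K),
\]
\[
G_s(w)=g(\phi_{-sa}(w))\exp\{-\ell^0_{(1-s)a}(w)\},\qquad s\in[0,1].
\]
Set these to zero where a required solution does not exist.

If \(\mathcal E(\phi_{-sa}(w))\le2K\), every path involved stays within \(2T\sqrt{2K}\) of \(w\), and \(|\ell^0_{(1-s)a}(w)|\le T\sqrt{2K}\). The set of such \((s,w)\) is thus closed, and it lies in the open set where the solutions exist. Hence \(G\) is smooth and bounded by a constant \(C_K\).

The hyperplane \(w_i=0\) is invariant under (1). So \(G_s(\mathbf 1-\mathbf 1_i)\) depends only on \(O_{-i}\).

*Step 2: A transport equation.* The flow property gives
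\[
G_{s+r}(\phi_{ra}(w))=G_s(w)\exp\{\ell^0_{ra}(w)\}.
\]
Differentiate at \(r=0\) and \(w=\mathbf 1\). With \(u_i=a'\widehat\Pi_i\),
\[
\partial_sG_s(\mathbf 1)=\sum_i\eta_iu_i\{G_s(\mathbf 1)-\partial_iG_s(\mathbf 1)\}-\sum_i\mu_iu_i\,\partial_iG_s(\mathbf 1).
\]
Work on the event \(\|F\|_{2\kappa}\le2M\), where \(\sum_i\iota_i^2\le8\kappa M^2\). On the segment from \(\mathbf 1-\mathbf 1_i\) to \(\mathbf 1\), Lemma A.4 gives \(|\partial_iG_s|\le C_{K,M}\iota_i\) and \(|\partial_i^2G_s|\le C_{K,M}\iota_i^2\). Taylor's theorem then yields
\[
\Big|\partial_sG_s(\mathbf 1)-\sum_i\eta_iu_iG_s(\mathbf 1-\mathbf 1_i)\Big|
\le C_{K,M}\Big(\max_i|\eta_iu_i|+|u|\max_i|\mu_i|\Big). \tag{7}
\]
The mean of the right side tends to zero by Lemma A.2 and Assumption 3.

*Step 3: Leaving one observation out.* Put \(\vartheta=\psi(\|F\|_{2\kappa}/M)\) and \(\vartheta_i=\psi(\|F^{(i)}\|_{2\kappa}/M)\). By independence,
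\[
E[\eta_iu_iG_s(\mathbf 1-\mathbf 1_i)\vartheta_i]=0 .
\]
By Lemma A.1, \(\sum_i(\vartheta-\vartheta_i)^2\le C\|F\|_\kappa^2/M^2\). Cauchy–Schwarz therefore gives
\[
\Big|E\Big[\vartheta\sum_i\eta_iu_iG_s(\mathbf 1-\mathbf 1_i)\Big]\Big|\le C_K/M .
\]
Also \(\Pr(\vartheta\ne1)\le C/M^2\). Multiply (7) by \(\vartheta\) and integrate over \(s\). Letting \(n\to\infty\) and then \(M\to\infty\) shows that
\[
Eg(\phi_{-a}(\mathbf 1))-E\big[g(\mathbf 1)e^{-\ell_a^0(\mathbf 1)}\big]\to0 .
\]

*Step 4: Removing the localization.* The variables \(\mathcal E(\mathbf 1)\) and \(\mathcal E(\phi_{-a}(\mathbf 1))\) are tight. Pass to a subsequence on which they converge jointly with \(Y_n\). Both integrands above are continuous functions of these variables. They are bounded because \(|\ell_a^0|\le T\sqrt{\mathcal E}\). Take the limit in \(n\), and then let \(K\to\infty\) by monotone convergence. ∎

*Proof of Theorem 1.* Under \(H_0\), Assumption 3 holds and \(\ell^0=\ell\). Take any subsequence on which \(Y_n\rightsquigarrow Y\), with \(Y\) independent of \((\xi,\zeta)\). Let \(\ell^*\) be the first component of \(Y(\xi)\). Integrating (6) over \(a\) shows that, given \(\ell^*\), the density of \(\xi\) on \(\mathbb B\) is proportional to \(e^{-\ell_t^*}\).

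Put \(R(t)=\ell_t^*+\zeta't/T\). For \(t\ne\xi\), the event \(R(t)=R(\xi)\) has probability zero over \(\zeta\). By Fubini's theorem, the level set of \(R\) through \(\xi\) is almost surely Lebesgue null. This has two consequences.

First, \(L(t)=\ell_t(w^*)-\ell_\xi(w^*)\), so (2) is a function of \((\xi,Y_n(\xi),\zeta)\) that is almost surely continuous at the limit. Thus \(\hat p\) converges in law to the upper tail probability at \(R(\xi)\) of the conditional law of \(R(\xi)\) given \((\ell^*,\zeta)\).

Second, this conditional law has no atoms, so the tail probability is uniform on \([0,1]\). The subsequence was arbitrary, and the theorem follows. ∎

*Proof of Remark 3.2.* The vector \(a=\hat\epsilon-\epsilon\) lies in the span of the controls, so \(\sum_ia_iA_i(S)=0\). By (3) and (4), using residuals changes \((V,N)\) by \(O_p(|a|_\infty)=o_p(1)\) in \(\|\cdot\|_\kappa\). By Gronwall's inequality it changes \(L\) by \(o_p(1)\), uniformly on \(\mathbb B\). The limit above is unaffected. ∎

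## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write \(\partial_iF=H_i+K_i\). Here \(H_i\) comes from differentiating the explicit factor \(w_i\). The term \(K_i\) comes from differentiating the predictions \(\widehat\Pi_j\), \(j\ne i\). Let \(K=(K_i)_i\), and define \(K^0\) in the same way from \(A^0\). These objects are linear in the learner, so Lemmas A.1 and A.2 give
\[
E\|K\|_{2\kappa}^2\le C,\qquad E\|K-K^0\|_{2\kappa}^2\to0 .
\]

*Step 1: The predictions do not move.* Fix \(a\in\mathbb R^d\) and put \(u_i=a'\widehat\Pi_i\). I claim that
\[
\Big\|\sum_i\epsilon_iu_iK_i\Big\|_{4\kappa}\to_p0. \tag{8}
\]
By Cauchy–Schwarz it suffices to prove this for \(X=\sum_ie_iu_iK_i^0\). Put \(U_j(w)=w_je_ja'\widehat\Pi_j(w)\), so that \(E\|U\|_\kappa^2\le C\). The polynomial
\[
X_{-i}=\sum_jU_j(\mathbf 1-\mathbf 1_i)(K_j^0)^{(i)}
\]
depends only on \(O_{-i}\). In the norm \(\|\cdot\|_{4\kappa}\),
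\[
\|X-X_{-i}\|\le|\partial_iU(\mathbf 1)|\,\|K^0\|+|U(\mathbf 1-\mathbf 1_i)|\,\|K^0-(K^0)^{(i)}\|.
\]
Lemma A.1 now gives \(\sum_i\|X-X_{-i}\|^2\le C\|U\|_\kappa^2\|K^0\|_{2\kappa}^2=O_p(1)\).

Let \(\pi\) be the projection onto the unit ball of this Hilbert norm. Assumption 4 gives \(E[e_iu_iK_i^0\mid O_{-i}]=0\). Hence
\[
\begin{aligned}
E\min(\|X\|,\|X\|^2)&=\sum_iE\langle e_iu_iK_i^0,\ \pi(X)-\pi(X_{-i})\rangle\\
&\le E\sum_i|e_iu_i|\,\|K_i^0\|\min(2,\|X-X_{-i}\|).
\end{aligned}
\]
The last sum is \(\max_i|e_iu_i|\cdot O_p(1)=o_p(1)\). It is also at most \(2|U(\mathbf 1)|\,\|K^0\|\). This bound is uniformly integrable, because \(E\|K^0\|^2\le C\) and \(|U(\mathbf 1)|^2\) is uniformly integrable by Lemma A.2. This proves (8).

*Step 2: The excess weight is quadratic.* Consider \(w=\mathbf 1+V(\mathbf 1)t\), with \(t\) in a bounded set. The derivative of \(F\) with respect to \(t\) in direction \(a\) is \(\sum_i\epsilon_iu_i(H_i+K_i)\). By (8), the part involving \(K_i\) is uniformly \(o_p(1)\).

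The \(V\)-component of the remaining part has rows \(\epsilon_iu_i\cdot\epsilon_i\widehat\Pi_i(w)\). It is \(o_p(1)\) because \(\max_i|\epsilon_iu_i|\to_p0\). Thus \(V(w)=V(\mathbf 1)+o_p(1)\). Since \(|w-\mathbf 1|_\infty\to_p0\) and \(\max_i|\mu_i|\to0\), the \(N\)- and \(N^0\)-components both equal \(Da+o_p(1)\).

By Gronwall's inequality, routes stay within \(o_p(1)\) of the corresponding paths in this plane. Therefore, uniformly in \(a,t\in\mathbb B\),
\[
\ell_t(\phi_{-a}(\mathbf 1))=t'\{N(\mathbf 1)-Da\}+t'Dt/2+o_p(1). \tag{9}
\]
The same expansion holds for \(\ell^0\), with \(N(\mathbf 1)-\Delta\) in place of \(N(\mathbf 1)\).

*Step 3: Conclusion.* Pass to a subsequence on which \((N(\mathbf 1),\Delta,D)\) converges in law, and denote the limit by \((N,\Delta,D)\). By (9), the pair \((\Delta,D)\) is the same function of \(Y(a)\) for every \(a\). Applying (6) to functions of this pair gives
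\[
E[e^{-a'(N-\Delta)}\mid\Delta,D]=e^{a'Da/2},\qquad a\in\mathbb B .
\]
So \(N\) is conditionally normal with mean \(\Delta\) and variance \(D\). This proves the second claim.

For the first claim, (9) gives \(L(\xi+s)=s'N(\mathbf 1)+s'Ds/2+o_p(1)\). As in Appendix B, the remainder changes \(\hat p\) by \(o_p(1)\) for fixed \(T\).

As \(T\to\infty\), we have \(\zeta/T\to0\), and \(\mathbb B-\xi\) contains the centered ball of radius \(\sqrt T\) with probability tending to one. By dominated convergence, (2) tends to \(\Pr(2s'N+s'Ds\ge0)\), where \(s\) is normal with mean \(-D^{-1}N\) and variance \(D^{-1}\). The convergence is uniform over compact sets of \((N,D,D^{-1})\). This probability equals \(1-F_d(N'D^{-1}N;0)\). ∎

*Proof of Theorem 3.* By Lemma A.2, \(\|N\|_\kappa=O_p(\sqrt{P_n})\) and \(N(\mathbf 1)=\Delta+O_p(1)\). By Lemma A.3 and Gronwall's inequality, \(L\) is Lipschitz with constant \(O_p(\sqrt{P_n})\). Uniformly over \(s\) with \(|s|\le1\) and \((1+s)\xi\in\mathbb B\),
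\[
L((1+s)\xi)=s\,\xi'N(\mathbf 1)+s^2O_p(\sqrt{P_n}).
\]
For small \(c_0>0\), the events \(|\xi|\le(1-c_0)T\) and \(|\xi'N(\mathbf 1)|\ge c_0\sqrt{P_n}\) hold with probability near one. Take \(s\) small, fixed in size, and of sign opposite to \(\xi'N(\mathbf 1)\).

With probability near one, \(L\le-c_1\sqrt{P_n}\) then holds on a ball of fixed radius inside \(\mathbb B\), for some \(c_1>0\). So the denominator of (2) diverges. The numerator is at most \(e^{2|\zeta|}\operatorname{vol}(\mathbb B)\). ∎

## Appendix D. Proof of Theorem 4

Multiply \(g_i\) by the inverse lower Cholesky factor of \(\Omega_i\). This rescales \(\epsilon_i\), partials it out of \(x_i\), and changes \(a_n\) and \(c\) by constant factors. We may thus take \(\Omega_i=I\) and write \(m_i=(\mu_i,\nu_i')'\). By completeness of the Gaussian family, \(\varphi_n\) has conditional null rejection probability \(\alpha\) given the last \(d_x\) coordinates of all observations.

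Fix \(\gamma\in(0,1)\). It suffices to prove (i) and (ii) up to errors \(C\gamma\), uniformly over the distributions concerned. One then lets \(\gamma\to0\) slowly with \(n\).

### D.1. A Polynomial Power Function

Let \(P_0\) make \(Y_1,\dots,Y_n\) independent standard normal vectors in \(\mathbb R^{1+d_x}\). Let \(s(y)\) replace by zero each coordinate of \(y\) that exceeds \(2\sqrt{\log n}\) in absolute value. For \(m\in\mathcal M_n\), let \(P_m\) have density \(\prod_i\{1+m_i's(Y_i)\}\) with respect to \(P_0\). Each factor is uniformly \(1+o(1)\).

The \(\chi^2\) divergence of \(N(m_i,I)\) from the \(i\)th marginal of \(P_m\) is at most \(C(|m_i|^4+|m_i|^2/n)\). Hence \(P_m\) is within \(o(1)\) of the benchmark law in total variation, uniformly on \(\mathcal M_n\). For a test \(f\), define
\[
\Gamma_f(m)=E_0\Big[f(Y)\prod_i\{1+m_i's(Y_i)\}\Big].
\]
This polynomial is defined for all \(m\) and is affine in each block \(m_i\).

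**Lemma D.1.** *There is a test \(f\) with conditional null rejection probability \(\alpha\) such that changing one \(Y_i\) changes \(f\) by at most \(b_n\to0\), and*
\[
\Gamma_f\ge\operatorname{Pow}_n-2\gamma-o(1)\quad\text{uniformly on }\mathcal M_n .
\]

*Proof.* For a prior on \(\mathcal M_n\), let \(\Lambda\) be the density of the mixture of the \(P_m\). Changing one \(Y_i\) changes \(\log\Lambda\) by at most \(C\sqrt{a_n}\).

Let \(f\) equal \((\log\Lambda-k)/\gamma\), clipped to \([0,1]\). Here \(k\) depends on the conditioning coordinates and is the smallest value giving conditional size \(\alpha\). Changing one \(Y_i\) also changes \(k\) by at most \(C\sqrt{a_n}\). So \(f\) has differences at most \(b_n=2C\sqrt{a_n}/\gamma\).

Pointwise, \((f-\varphi_n)(\Lambda-e^k)\ge-\gamma\Lambda\). Also \(E_0[(f-\varphi_n)e^k]=0\). Thus \(\Gamma_f-\Gamma_{\varphi_n}\) has prior mean at least \(-\gamma\).

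The tests with conditional size \(\alpha\) and differences at most \(b_n\) form a convex set. Their polynomials form a bounded convex subset of a finite-dimensional space. Apply the minimax theorem to its closure and to the priors on the compact set \(\mathcal M_n\). This gives a single \(f\) with \(\Gamma_f\ge\Gamma_{\varphi_n}-2\gamma\) on \(\mathcal M_n\). ∎

Write \(\Gamma=\Gamma_f\). By independence, \(E\Gamma(g)=\Gamma(m)\) under any error distribution. The next lemma shows that this unbiased estimate of power is nearly a probability. Let \(\operatorname{dist}(x)\) be the distance from \(x\) to \([0,1]\).

**Lemma D.2 (One-Sided Interpolation).** *Let the \(\tilde g_i\) be independent, with \(\max_i|E\tilde g_i|\sqrt{\log n}\to0\) and \(E|\tilde g_i|^4\le C\). Suppose \(\operatorname{Var}(\tilde g_i)\preceq(1-\delta')I\) for a fixed \(\delta'>0\). Then \(E\operatorname{dist}(\Gamma(\tilde g))^2\to0\).*

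*Proof.* Write \(\tilde g=\tilde m+Z\) with \(EZ=0\), and draw \(Y\sim P_{\tilde m}\) independently of \(Z\). The vector \(s_i=s(Y_i)/\{1+\tilde m_i's(Y_i)\}\) is centered, with variance at most \((1+o(1))I\).

Let \(E_i\) integrate over \(Y_i\), put \(\theta^2=1-\delta'/2\), and define
\[
\mathsf K_ih=E_ih+Z_i'E_i[hs_i],\qquad \mathsf T_ih=E_ih+\theta(h-E_ih).
\]
For large \(n\), both operators map centered functions to centered functions, with \(L^2\) operator norm at most \(\theta\).

Let \(f_i=\mathsf K_1\cdots\mathsf K_i\mathsf T_{i+1}\cdots\mathsf T_nf\). Then \(f_0\in[0,1]\) and \(f_n=\Gamma(\tilde g)\). Moreover,
\[
f_{i-1}=U_i+\theta W_i,\qquad f_i=U_i+\mathsf K_iW_i,\qquad W_i=\mathsf K_{<i}\mathsf T_{>i}(f-E_if),
\]
where \(U_i\) depends only on \((Z_{<i},Y_{>i})\). Given these variables, both increments are centered, and the variance of \(\mathsf K_iW_i\) is at most that of \(\theta W_i\).

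Let \(\Psi\) be the convex function that vanishes on \([0,1]\) and has \(\Psi''=\min(1,\operatorname{dist})\). Put \(\omega(x)=\min(x^2,|x|^3)\). Taylor's theorem and \(\Psi''\ge0\) give
\[
E\Psi(f_n)\le\sum_iE\{\omega(W_i)+\omega(\mathsf K_iW_i)\}. \tag{10}
\]

Let \(f=\sum_Jf_J\) be the Hoeffding decomposition under \(P_{\tilde m}\). Fix an integer \(k\). Write \(W_i=W_i'+W_i''\), where \(W_i'\) collects the sets \(J\) with at most \(k\) elements below \(i\). By orthogonality,
\[
\sum_iE(W_i'')^2\le\sup_{j>k}j\theta^{2j-2}.
\]
The same bound holds for \(\mathsf K_iW_i''\).

To bound \(W_i'\), put \(\sigma_i^2=E[\{\mathsf T_{>i}(f-E_if)\}^2\mid Y_{\ge i}]\). Then \(\sigma_i\le b_n\), and
\[
\sum_iE\sigma_i^2=\sum_JEf_J^2\sum_{i\in J}\theta^{2|J\cap(i,n]|}\le(1-\theta^2)^{-1}.
\]
Given \(Y_{\ge i}\), the term \(W_i'\) is a polynomial of degree at most \(k\) in \(Z_{<i}\), affine in each block. By Bessel's inequality, its squared coefficients sum to at most \(2^k\sigma_i^2\).

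For such a polynomial, the squared \(L^4\) norm is at most \(C^k\) times the sum of squared coefficients. This is Bonami's inequality. It follows by induction over blocks from Minkowski's inequality and \(\|a+X\|_4^2\le a^2+4\|X\|_4^2\) for centered \(X\).

Thus \(\sum_iE|W_i'|^3\le C_kb_n\). The same holds for \(\mathsf K_iW_i'\), since \(E|\mathsf K_iW_i'|^3\le CE|W_i'|^3\). Use \(\omega(x+y)\le8(|x|^3+y^2)\) in (10), and let \(n\to\infty\) and then \(k\to\infty\). This gives \(E\Psi(f_n)\to0\). Finally, \(\operatorname{dist}^2\le r+C_r\Psi\) for every \(r>0\). ∎

### D.2. From the Power Function to a Learner

In this subsection, the data satisfy the conditions of part (ii). All limits are uniform over such distributions.

Conditional size \(\alpha\) implies \(\Gamma(0,\nu)=\alpha\) for every \(\nu\). Hence
\[
\Gamma(m)=\alpha+\sum_i\mu_iu_i(m),\qquad u_i(m)=\int_0^1(\partial_{\mu_i}\Gamma)(r\mu,\nu)\,dr. \tag{11}
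\]
The function \(u_i\) does not depend on \(m_i\) and is affine in every other block.

Take \(q^2=1-\delta/2\) and \(\sigma^2=\delta/4\). Let \(U\) be an independent copy of \(S\), and put \(\tilde g_i=q^{-2}g_i1\{i\in S\cap U\}\). Then \(E\tilde g_i=m_i\), and \(\operatorname{Var}(\tilde g_i)\preceq(1-\delta/2)I\) for large \(n\).

For a standard normal array \(Z\), let \(R(m)^2=E\operatorname{dist}(\Gamma(m+\sigma Z))^2\). Lemma D.2 gives \(ER(\tilde g)^2\to0\). This remains true, uniformly in \(r\in[0,1]\), when the first coordinates of \(\tilde g\) are multiplied by \(r\).

Orthogonality of the monomials in \(Z\) gives
\[
\sigma^2|\nabla\Gamma(m)|^2+\tfrac12\sigma^4|\nabla^2\Gamma(m)|^2\le\{1+R(m)\}^2 .
\]
Averaging over all blocks of \(Z\) but the \(i\)th and using Jensen's inequality gives
\[
R(m)^2\ge E\operatorname{dist}\{\Gamma(m)+\sigma Z_i'\nabla_i\Gamma(m)\}^2\ge\Pr\{\sigma|\nabla_i\Gamma(m)|\,N(0,1)\ge2\}.
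\]
So \(\max_i|\nabla_i\Gamma|\) is small whenever \(R\) is small. Integrating over \(r\) in (11), we find \(b_n'\to0\) such that
\[
\Pr\{|u(\tilde g)|\le2/\sigma,\ |u(\tilde g)|_\infty\le b_n'\}\to1,\qquad E|u(\tilde g)|^2+E|\nabla u(\tilde g)|^2\le C. \tag{12}
\]

Write \(w\circ g=(w_ig_i)_i\). For \(i\notin S\), define \(A_i^\circ(S)=q^{-1}u_i(\mathbf 1_S\circ g/q^2)\). By (11), the score of this learner is
\[
N^\circ(w)=\Gamma(w\circ g/q)-\alpha .
\]
Let \(A(S)=A^\circ(S)\) if \(u(\mathbf 1_S\circ g/q^2)\) satisfies the two norm bounds in (12), and let \(A(S)=0\) otherwise. Then \(A\) is of type (a), whatever the data. Let \(N\) be its score. I claim that
\[
E|N(\mathbf 1_U)-N^\circ(\mathbf 1_U)|\to0. \tag{13}
\]

Given \(U\) and the data, \(N^\circ(\mathbf 1_U)\) is the conditional mean of
\[
X=\sum_i\epsilon_i^\dagger u_i(\tilde g),\qquad \epsilon_i^\dagger=\frac{\epsilon_i1\{i\in U\setminus S\}}{q(1-q)} .
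\]
Likewise, \(N(\mathbf 1_U)\) is the conditional mean of \(X\) times the indicator of the event in (12). So (13) follows once \(EX^2\le C\).

By (11), \(X=\Gamma(\tilde g)-\alpha+\sum_id_iu_i(\tilde g)\), where \(d_i=\epsilon_i^\dagger-\tilde g_{i1}\) is centered. Put \(k_i=E[d_i\tilde g_i]\). Independence gives
\[
E\Big(\sum_id_iu_i\Big)^2=\sum_iEd_i^2\,Eu_i^2+\sum_{i\ne j}E[(k_j'\nabla_ju_i)(k_i'\nabla_iu_j)].
\]
This is bounded by (12), and \(E\Gamma(\tilde g)^2\) is bounded by Lemma D.2. This proves (13).

### D.3. The Test

Under every null distribution, \(\alpha+N(q\mathbf 1)\) has mean \(\alpha\). It may be negative when the benchmark is wrong, so the test checks for this in the data. With \(x_-=\max(-x,0)\), let
\[
h(U)=\min\{1,(\alpha+N(\mathbf 1_U))_-\},\qquad Q=E_Uh(U).
\]
Choose a smooth \(\chi:[0,1]\to[0,1]\) that equals one near zero, vanishes on \([\gamma^2,1]\), and satisfies
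\[
|\chi'(x)|\,x\sqrt{\log(1/x)}\le\gamma .
\]
This is possible because \(1/(x\sqrt{\log(1/x)})\) is not integrable at zero. Reject with probability
\[
\psi_n=\chi(Q)\min\{1,(\alpha+N(q\mathbf 1))_+\}.
\]

*Proof of (ii).* By (13) and Lemma D.2 applied to \(\mathbf 1_U\circ g/q\), we have \(Q\to_p0\). Since \(N(q\mathbf 1)=E_UN(\mathbf 1_U)\), (13) also gives \(E|\alpha+N(q\mathbf 1)-\Gamma(g)|\to0\). Lemma D.2 applied to \(g\) then yields
\[
E\psi_n=E\Gamma(g)+o(1)=\Gamma(m)+o(1).
\]
Lemma D.1 completes the argument.

*Proof of (i).* Now assume only \(H_0\) and Assumption 1. We have
\[
E\psi_n\le\alpha+E[\chi(Q)N(q\mathbf 1)]+E[\chi(Q)(\alpha+N(\mathbf 1_U))_-]. \tag{14}
\]
Since \(|A(S)|\le C\), conditioning on the training data gives \(EN(\mathbf 1_U)^2\le C\). For \(x\ge0\), we have \(x\le(1+x)\sqrt{\min(1,x)}\). By Cauchy–Schwarz, the last term of (14) is at most \(C(E[\chi(Q)Q])^{1/2}\le C\gamma\).

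For the middle term, let \(Q_i=E_U[h(U)\mid i\notin U]\), which depends only on \(O_{-i}\). I use the level-one inequality (see O'Donnell, 2014), in the form
\[
\sum_i(Q-Q_i)^2\le CQ^2\log(1/Q). \tag{15}
\]
To verify it, note that \((1-q)(Q-Q_i)=E_U[h(U)(1\{i\in U\}-q)]\). For a unit vector \(a\), put \(W=\sum_ia_i(1\{i\in U\}-q)\). Jensen's inequality and Hoeffding's lemma give
\[
\exp(\lambda E_U[hW]/Q)\le e^{\lambda^2/8}/Q .
\]
Optimizing over \(\lambda\) and \(a\) yields (15).

Write \(V_i=V_i(q\mathbf 1)\). Because \(A\) is of type (a), \(E\sum_iV_i^2\le C\) and \(E\max_i|V_i|\to0\). Also \(E[V_i\chi(Q_i)]=0\). By Taylor's theorem and (15),
\[
\begin{aligned}
E[\chi(Q)N(q\mathbf 1)]&=\sum_iE[V_i\{\chi(Q)-\chi(Q_i)\}]\\
&\le C\gamma\,E\Big(\sum_iV_i^2\Big)^{1/2}+C\|\chi''\|_\infty E\max_i|V_i|\ \le\ C\gamma+o(1).
\end{aligned}
\]
The constant multiplying \(\gamma\) does not depend on \(\gamma\). Substituting into (14) gives \(E\psi_n\le\alpha+C\gamma+o(1)\), uniformly over the null. ∎
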